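\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\qh}{q_{\mathrm{het}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{\intercal}

\title{Optimal Hamiltonian learning of bosonic Gaussian states:\\ sharp dependence on temperature, squeezing and degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many copies of a bosonic Gaussian state are needed to learn its Hamiltonian matrix $H$ to high precision. Fix any interaction graph on $m$ modes with maximal degree $\Delta-1$. Suppose that $\|H\|\le h$ and that the symplectic eigenvalues of $H$ are at most $\beta\le h$. For operator norm error $\epsilon$ and failure probability $\delta$, the sample complexity is
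\[
\Theta\left(\frac{\sinh^2\beta}{\beta^2}\,\frac{h^2}{\epsilon^2}\Big(\Delta+\ln\frac m\delta\Big)\right)
\]
whenever $\epsilon$ is below a threshold that does not depend on $m$ or $\delta$. With heterodyne measurements it is larger by a factor $\Theta((1+h)^2\sinh^2(\beta)/\beta^2)$. At low temperature and high degree, the optimal rate can be out of reach of every adaptive single-copy protocol. We also find the optimal rates for learning the graph. These results replace the $\epsilon^{-2-\gamma}\ln(m/\delta)$ upper bound of Fanizza, Rouz\'e and Stilck Fran\c{c}a by matching upper and lower bounds, on a larger class of states. The optimal protocol corrects a rough heterodyne estimate by a joint weak measurement of quadratic observables, on blocks of copies whose size is bounded independently of the number of modes.
\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system, given copies of its thermal state. For spin systems, polynomial sample complexity at every fixed temperature was proved in~\cite{AAKS}, and polynomial running time in~\cite{BLMT}. Logarithmically many copies suffice at high temperature~\cite{HKT}, and at any fixed temperature~\cite{CAN,Ber}. The dependence on the remaining parameters is less well understood. The cost must grow exponentially with the inverse temperature~\cite{HKT}, but the upper bounds just cited do not match this lower bound at low temperature.

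Fanizza, Rouz\'e and Stilck Fran\c{c}a~\cite{FRS} introduced the problem for bosonic Gaussian states, where it generalizes the estimation of a Gaussian graphical model. Their main theorem shows that $O(\epsilon^{-2-\gamma}\ln(m/\delta))$ heterodyne measurements suffice on a graph of bounded degree, for every $\gamma>0$. The hidden constant grows faster than exponentially in the degree. It also depends on the lowest and highest normal mode temperatures, on the squeezing and on the displacement. They ask for the exact dependence on $\epsilon$, for lower bounds, for guarantees without a condition number, and whether entangled measurements help.

Since then, tomography of Gaussian states in trace distance has been settled for collective measurements~\cite{CFG}, and its dependence on temperature and on the allowed measurements has been studied in~\cite{CMF,CMMP,Rub}. Rubin~\cite[Corollary 2.5]{Rub} also gives the rate for learning a dense fermionic quadratic Hamiltonian in Frobenius norm, up to temperature-dependent constants. All these tasks need polynomially many copies in $m$. Fisher information matrices for bosonic Hamiltonians were computed in~\cite{HW}. They give Cram\'er--Rao bounds, but do not say what can be achieved when there are far fewer copies than modes.

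In this work we find the sample complexity of Gaussian Hamiltonian learning at high precision, for every interaction graph. The upper and lower bounds agree up to universal constants in the precision, confidence, number of modes, degree, temperature and squeezing. We do this both for arbitrary measurements and for heterodyne measurements. At low temperature the two rates grow as $e^{2\beta}$ and $e^{4\beta}$, respectively. In both, the degree is only added to $\ln m$. We also prove that entanglement between copies can be necessary for the optimal rate.

The main difficulty is that the efficient observables for different entries of $H$ do not commute, and their number can be exponential in the number of copies. We measure them together by coupling each one weakly to a pointer, and we bound the back-action uniformly in $m$. A second difficulty is that these observables depend on the unknown state. We show that a rough estimate obtained by the local inversions of~\cite{FRS} is enough to construct them.

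\section{Notations and Background}

We write $\|X\|$ for the operator norm, $\|X\|_2$ for the Frobenius or Euclidean norm, and $|X|_{\max}$ for the largest modulus of an entry. The largest absolute row or column sum is $\|X\|_{\rc}$. This norm is submultiplicative and dominates $\|X\|$. For $B>0$ let $\|x\|_B=(x^\dagger Bx)^{1/2}$. Real parts and absolute values of matrices are entrywise. To \emph{threshold} a matrix at level $r$ is to replace by zero all entries of modulus at most $r$. If $|X-X'|_{\max}\le r$, thresholding $X'$ gives a matrix that is supported within the support of $X$ and is entrywise $2r$-close to $X$. The letters $c,C$ and the constants in $\Theta(\cdot)$ and $\Omega(\cdot)$ are universal.

The quadratures $R=(X_1,P_1,\dots,X_m,P_m)^\tp$ satisfy $[R_a,R_b]=J_{ab}$, where $J=i\bigoplus_{j=1}^m\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A real symmetric matrix $H>0$ and a vector $t\in\mathbb R^{2m}$ define the Gaussian state $\rho\propto e^{-(R-t)^\tp H(R-t)}$. Its covariance matrix $V$ satisfies~\cite{Hol,FRS}
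\begin{equation}\label{eq:V}
2V=\coth(JH)J .
\end{equation}
The eigenvalues of $JH$ are $\pm d_j$, where $d_j>0$ are the symplectic eigenvalues of $H$. The normal modes have inverse temperatures $2d_j$. In the Williamson form $H=S^{-\tp}DS^{-1}$, the norm $\|S\|$ measures the squeezing. A heterodyne measurement returns a normal vector with mean $t$ and covariance $\Sigma=V+I/2$.

Two modes are adjacent in the interaction graph of $H$ if the corresponding $2\times2$ block is nonzero. For a graph $G$ on $[m]$ of maximal degree $\Delta-1$, let $\mathsf P$ be the set of pairs $\{a,b\}$ of quadrature indices whose modes are equal or adjacent, with $a=b$ allowed. A symmetric matrix supported on $\mathsf P$ has at most $2\Delta$ nonzero entries in each row.

\begin{defi}
For $0<\beta\le h$, let $\mathcal S(G,\beta,h)$ be the set of Gaussian states with $H$ supported on $\mathsf P$, $\|H\|\le h$ and $\max_jd_j\le\beta$. The sample complexity $N_{\mathrm{HL}}$ is the least number of copies from which some measurement outputs $\hat H$ with $\|\hat H-H\|\le\epsilon$, with probability at least $1-\delta$, for every state in $\mathcal S(G,\beta,h)$. We write $N^{\mathrm{het}}_{\mathrm{HL}}$ when every copy must be measured by heterodyne detection.
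\end{defi}

The restriction $\beta\le h$ loses nothing, since $d_j\le\|H\|$. The displacement is arbitrary, and the smallest eigenvalue of $H$ may be arbitrarily small. The conditions $\|S\|\le s$ and $\max_jd_j\le\beta$ used in~\cite{FRS} imply $\|H\|\le s^2\beta$.

\subsection{Relation to Gaussian graphical models and quantum estimation}

Classically, a rough estimate $U$ of a precision matrix can be improved by forming $U+U^\tp-U^\tp\hat\Sigma U$, whose bias is quadratic in the error of $U$~\cite{JvdG}. We apply this correction to $(2V-J)^{-1}$. The observation that this matrix is an entire function of $H$, and can therefore be approximated by local inversions, is due to~\cite{FRS}. The use of multiplicative covariance estimates to avoid condition numbers follows~\cite{MVL}, as suggested in~\cite{FRS}.

Joint measurement with several pointers goes back to Arthurs and Kelly~\cite{AK}. Weak coupling of pointers to many copies is used in~\cite{BRFG}, and for shadow tomography in~\cite{Sin}. Here the observables are unbounded, and we need a bound on the whole covariance matrix of the outcomes. The integral kernel in Lemma~\ref{lem:inverse} is the one used for the derivative of the matrix logarithm in~\cite{SBT}.

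\section{Results}

Throughout, $0<\delta\le1/4$ and
\[
L=\ln\frac{2m}{\delta},\qquad q=\frac{\sinh\beta}{\beta},\qquad \qh=(1+h)q^2,\qquad \Lambda_*=(2+h)^{(2\Delta(1+\beta))^{C_*}},
\]
where $C_*$ is a sufficiently large universal constant.

\begin{thm}[Optimal Gaussian Hamiltonian learning]\label{th:main}
For every graph $G$ of maximal degree $\Delta-1$, all $0<\beta\le h$ and all $0<\epsilon\le h/\Lambda_*$,
\[
N_{\mathrm{HL}}=\Theta\Big(\frac{q^2h^2}{\epsilon^2}(\Delta+L)\Big),\qquad
N^{\mathrm{het}}_{\mathrm{HL}}=\Theta\Big(\frac{\qh^2h^2}{\epsilon^2}(\Delta+L)\Big).
\]
The first rate is attained by measuring blocks of $O((qh\sqrt\Delta/\epsilon)^{3/2})$ copies.
\end{thm}

For larger $\epsilon$ one can run the protocol at precision $h/\Lambda_*$. Thus, for fixed $\Delta,\beta,h$, the bound $O(\epsilon^{-2}\ln(m/\delta))$ holds for all $\epsilon<1$. The table gives the comparison in the parameters of~\cite{FRS}, with $h=s^2\beta$ and $\beta\ge1$.

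\begin{center}
\begin{tabular}{lll}
\toprule
Result & Copies & Hidden constant depends on\\
\midrule
\cite{FRS}, heterodyne & $O(\epsilon^{-2-\gamma}L)$ & $\gamma,\Delta,\beta,s,\min_jd_j,\max_a|t_a|$\\
Theorem~\ref{th:main}, heterodyne & $\Theta(s^8e^{4\beta}\epsilon^{-2}(\Delta+L))$ & nothing\\
Theorem~\ref{th:main}, any measurement & $\Theta(s^4e^{2\beta}\epsilon^{-2}(\Delta+L))$ & nothing\\
\bottomrule
\end{tabular}
\end{center}

Our hard instances have $t=0$, $\min_jd_j\ge\beta/2$ and $\|S\|\le\max\{s,2^{1/4}\}$. So the further assumptions of~\cite{FRS} do not lower the rates.

\paragraph{Proof sketch:} The protocol has three steps.
\begin{enumerate}
\item From heterodyne data, compute rough estimates $U$ of $(2V-J)^{-1}$ and $H_0$ of $H$.
\item Build quadratic observables $O_\alpha$, $\alpha\in\mathsf P$, whose means are, to first order, a known linear function of $H-H_0$. Estimate the means on fresh copies, by heterodyne detection or by a joint weak measurement.
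\item Solve the linear system and add the solution to $H_0$.
\end{enumerate}
An exact formula for the inverse derivative of $H\mapsto(2V-J)^{-1}$ shows that the $O_\alpha$ have covariance at most $Cq^2I$, up to a term with small entries. Heterodyne detection raises this to $C\qh^2I$. The weak measurement loses only a constant, because its back-action is given by commutators, which the uncertainty relation bounds by the variances. The error is then comparable to a Gaussian matrix with independent entries on $\mathsf P$, and this gives $\Delta+L$. For the lower bounds we perturb $H$ in a direction that, to first order, changes only the covariance of the squeezed quadratures.

\medskip
The next result shows that measuring several copies together cannot be avoided in general.

\begin{thm}[Single-copy measurements]\label{th:single}
Let $1\le\beta\le h$ and $\epsilon\le h/\Lambda_*$, and let $G$ contain a clique on $w$ vertices. Every protocol for $\mathcal S(G,\beta,h)$ that measures one copy at a time, with arbitrary adaptively chosen POVMs, needs
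\[
\Omega\Big(\frac{q^2h^2}{\epsilon^2}\,w\min\{w,e^{2\beta}\}\Big)
\]
copies.
\end{thm}

For $w=\Delta$ and $L=O(\Delta)$, this exceeds $N_{\mathrm{HL}}$ by a factor $\Omega(\min\{\Delta,e^{2\beta}\})$. The same crossover was found for trace distance tomography in~\cite{CMMP}. Our proof bounds the trace of the Fisher information, in the spirit of~\cite{GM}, by the second moment of the photon number.

Finally, suppose that the graph is unknown and has degree at most $\Delta-1$. As in~\cite{FRS}, the block of each edge is promised to have an entry of modulus at least $\kappa$. Keep the bounds $h$ and $\beta$, and let $N_{\mathrm{GL}}$ and $N_{\mathrm{GL}}^{\mathrm{het}}$ be the sample complexities of recovering the graph with probability $1-\delta$.

\begin{thm}[Optimal graph learning]\label{th:graph}
For $m,\Delta\ge2$, $0<\beta\le h$ and $0<\kappa\le h/\Lambda_*$,
\[
N_{\mathrm{GL}}=\Theta\big(q^2h^2\kappa^{-2}L\big),\qquad N^{\mathrm{het}}_{\mathrm{GL}}=\Theta\big(\qh^2h^2\kappa^{-2}L\big).
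\]
\end{thm}

\paragraph{Proof sketch:} The rough estimates can be found without the graph, and iterated thresholding replaces the linear system. Measuring a single $O_\alpha$ then estimates one entry at the collective rate. A minimax argument combines the resulting tests for all edges into one measurement.

\subsection{Comments and future directions}

The sharp rates are proved only below the precision threshold $h/\Lambda_*$. This threshold is independent of $m$ and $\delta$, and $\Lambda_*$ is polynomial in the squeezing, but $\Lambda_*$ is exponential in a polynomial of $\Delta$ and $\beta$. We do not know the optimal dependence on the degree at constant precision.

For a known graph the measurement is explicit. The postprocessing consists of polynomially many matrix operations and one-dimensional integrals of matrix exponentials. For an unknown graph, the first step searches over subsets, as in~\cite{FRS}, and for the collective measurement we only prove existence. An efficient version is open, as is the exact single-copy rate on general graphs.

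The formal problem in~\cite{FRS} also asks for the entries of $t$ to precision $\epsilon$. The heterodyne sample mean provides them from $O(\max_a\Sigma_{aa}\,\epsilon^{-2}L)$ copies, and we do not consider $t$ further.

\section{Methods}

The letter $\Lambda$ denotes a quantity $(2+h)^{(2\Delta(1+\beta))^C}$, where $C$ may change from line to line. Each stage of a protocol uses $N$ copies, and we assume
\[
\theta:=\sqrt{L/N}\le1/\Lambda_* .
\]
The constant $C_*$ is chosen last, so that $\Lambda\theta^{0.01}\le1$ for each of the finitely many $\Lambda$ that occur.

We may assume $t=0$, at the cost of a factor two. Indeed, the difference port of a balanced beam splitter applied to two copies is in the centered Gaussian state with covariance $V$. For heterodyne data, take the difference of two outcomes and divide by $\sqrt2$.

Until Section~\ref{sec:lower} we replace $R$ by $\sqrt hR$, and hence $(H,V,J,\Sigma)$ by $(H/h,hV,hJ,h\Sigma)$. Equation~\eqref{eq:V} is unchanged, and now
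\[
0<H\le I,\qquad \|J\|=\|J\|_{\rc}=h,\qquad 2\Sigma=2V+hI .
\]
The targets become $\epsilon/h$ and $\kappa/h$.

\subsection{The matrix $(2V-J)^{-1}$ and its derivative}

Put $\Gamma=2V-J$, $M=\Gamma^{-1}$ and $A=H^{1/2}JH^{1/2}$. The matrix $A$ is Hermitian and purely imaginary. Since $JH=H^{-1/2}AH^{1/2}$, we have $\|A\|\le\beta$, and \eqref{eq:V} gives
\begin{equation}\label{eq:closed}
2V\pm J=H^{-1/2}\frac{Ae^{\pm A}}{\sinh A}H^{-1/2},\qquad M=H^{1/2}g(A)H^{1/2},\qquad g(x)=\frac{e^{2x}-1}{2x}.
\end{equation}
Using $x\coth x\le1+|x|$ and $I\le H^{-1}$, we obtain
\begin{equation}\label{eq:order}
e^{-2\beta}H^{-1}\le2V\pm J\le(1+2\beta)H^{-1},\qquad 2\Sigma\le(1+2h)H^{-1}.
\end{equation}
For a complex matrix $K$ and real $\tau$, define
\[
M(K)=\sum_{j\ge0}\frac{2^j}{(j+1)!}K(JK)^j,\qquad F_\tau(K)=e^{-(1+i\tau)JK},\qquad \nu(\tau)=\frac{\pi}{4\cosh^2(\pi\tau/2)} .
\]
By \eqref{eq:closed}, $M(H)=M$. The function $\nu$ is a probability density with $\nu(\tau)\le\pi e^{-\pi|\tau|}$ and $\int e^{i\omega\tau}\nu(\tau)d\tau=\omega/\sinh\omega$. Set
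\[
\cP_{K,T}[X]=\int_{-T}^TF_\tau(K)^\dagger XF_\tau(K)\,\nu(\tau)\,d\tau ,
\]
and write $M'(K)$ for the derivative of $M(\cdot)$ at $K$.

\begin{lem}\label{lem:inverse}
We have $\|F_\tau(H)\|\le1+he^\beta(1+|\tau|)$ and $\cP_{H,\infty}\circ M'(H)=\mathrm{id}$.
\end{lem}
\begin{proof}
We have $F_\tau(H)=H^{-1/2}e^{-(1+i\tau)A}H^{1/2}=I+JH^{1/2}f(A)H^{1/2}$, where $f(x)=(e^{-(1+i\tau)x}-1)/x$. On $[-\beta,\beta]$ we have $|f|\le e^\beta(1+|\tau|)$, which gives the bound.

Differentiating the series gives $M'(H)[X]=\int_0^1e^{2uHJ}Xe^{2(1-u)JH}du$. Write $X=H^{1/2}X'H^{1/2}$ and express $X'$ in an eigenbasis of $A$. The map $M'(H)$ multiplies the entry belonging to eigenvalues $x,y$ by $e^{x+y}\sinh(x-y)/(x-y)$. The map $\cP_{H,\infty}$ multiplies it by $e^{-x-y}\int e^{i\tau(x-y)}\nu(\tau)d\tau$, which is the reciprocal.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $b=2\Delta(1+h)$ and $T\le\ln\Lambda$. On the ball $\|K-H\|_{\rc}\le1/(2b^2)$, the maps $M(K)$ and $F_\tau(K)$, $|\tau|\le T$, and their first two derivatives in $K$ are bounded by some $\Lambda$ in the norm $\|\cdot\|_{\rc}$. The bounds for $M(K)$ do not depend on $T$.
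\end{lem}
\begin{proof}
For $j\ge1$, the matrix $(JH)^j=JH^{1/2}A^{j-1}H^{1/2}$ has norm at most $h\beta^{j-1}$. It has at most $2\Delta^j$ nonzero entries in each row and column. Hence $\|(JH)^j\|_{\rc}\le br^j$ for all $j\ge0$, with $r=\Delta(1+\beta)$.

If $\|K-H\|_{\rc}\le b^{-2}$, then $\|J(K-H)\|_{\rc}\le1/b$. In the expansion of $(JH+J(K-H))^j$, a word with $i$ factors $J(K-H)$ has norm at most $b^{i+1}r^{j-i}b^{-i}$. So $\|(JK)^j\|_{\rc}\le b(r+1)^j$. Summing the series bounds $M(K)$ by $(2\Delta+1)be^{2(r+1)}$ and $F_\tau(K)$ by $be^{(1+T)(r+1)}$. Both bounds are at most $\Lambda$. Cauchy's estimates bound the derivatives on the ball of half the radius.
\end{proof}

\subsection{A rough estimate from local inversions}

\begin{lem}\label{lem:pilot}
From $N$ heterodyne outcomes one can compute a complex matrix $U$ and a real symmetric matrix $H_0$ such that, with probability at least $1-\delta/2$,
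\[
\max_a\|(U-M)e_a\|_{H^{-1}}\le\theta^{0.9},\qquad |H_0-H|_{\max}\le\theta^{0.9},\qquad \operatorname{supp}H_0\subseteq\operatorname{supp}H .
\]
The graph need not be known. If it is known, one can also ensure $\|U\|_{\rc}\le\Lambda$.
\end{lem}
\begin{proof}
\emph{Truncation.} Let $l=\lfloor\ln(1/\theta)/(100\ln(2\Delta))\rfloor$ and $\xi=(2\Delta)^l\le\theta^{-0.01}$. Let $M_l$ be the sum of the terms $j<l$ in the series $M(H)$. Its row and column $a$ are supported on the quadratures of the modes within distance $l$ of the mode of $a$. There are at most $\xi$ of these. By the choice of $C_*$, we have $l\ge\max\{1,2e\beta(2\Delta)^{200}\}$. So on $[-\beta,\beta]$ the Taylor remainder of $g$ is at most
\[
e^{2\beta}(2e\beta/l)^l\le e^{2\beta}(2\Delta)^{-200l}\le e^{2\beta}\theta .
\]
By \eqref{eq:closed}, $\|H^{-1/2}(M-M_l)\|\le e^{2\beta}\theta$.

\emph{Concentration.} Let $\hat\Sigma$ be the empirical second moment matrix and $\hat\Gamma=2\hat\Sigma-hI-J$. For a fixed set of $d$ coordinates and $d+u\le N$, the empirical covariance has relative error at most $C\sqrt{(d+u)/N}$ with probability $1-2e^{-u}$~\cite[Chapter 6]{Wai}. Take a union bound over the at most $(2m)^{2\xi}$ nonempty sets of size at most $2\xi$, and use \eqref{eq:order}. With probability at least $1-\delta/2$,
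\begin{equation}\label{eq:rel}
|x^\dagger(\hat\Gamma-\Gamma)y|\le\chi\|x\|_\Gamma\|y\|_\Gamma,\qquad \chi=\Lambda\sqrt\xi\,\theta\le\tfrac12,
\end{equation}
for all complex $x,y$ supported on a common set of size at most $2\xi$. We work on this event.

\emph{The matrix $U$.} Let column $a$ of $U$ be a minimizer $u$ of $u^\dagger\hat\Gamma u-2\re(u^\dagger e_a)$. If $G$ is known, minimize over vectors supported on the neighborhood of radius $l$ described above. This is a local inversion. Otherwise minimize over all $\xi$-sparse vectors. In both cases $v=M_le_a$ is feasible. For $z=u-v$, minimality gives
\[
z^\dagger\hat\Gamma z\le2\re\big[z^\dagger\Gamma(Me_a-v)-z^\dagger(\hat\Gamma-\Gamma)v\big].
\]
By \eqref{eq:rel} and \eqref{eq:order}, $\|z\|_\Gamma\le4\|Me_a-v\|_\Gamma+4\chi\|v\|_\Gamma\le\Lambda\theta^{0.99}$. This proves the first claim. Since $H\le I$, it also gives $|U-M_l|_{\max}\le\theta^{0.98}$. If $G$ is known, the rows and columns of $U$ are $\xi$-sparse, so $\|U\|_{\rc}\le\|M\|_{\rc}+\xi\theta^{0.9}\le\Lambda$.

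\emph{The matrix $H_0$.} Threshold $U$ at level $\theta^{0.98}$ to obtain $\tilde M$. Its support lies in that of $M_l$, so $\|\tilde M-M\|\le2\xi\theta^{0.98}+e^{2\beta}\theta\le3\theta^{0.97}$. Let $\ell(z)=\ln(1+2z)/(2z)$. By \eqref{eq:closed}, $MJ=\frac12H^{1/2}(e^{2A}-I)H^{-1/2}$ and $H=\ell(MJ)M$. The Hermitian matrix $B=M^{1/2}JM^{1/2}$ is similar to $MJ$. Its spectrum therefore lies in the interval $[(e^{-2\beta}-1)/2,(e^{2\beta}-1)/2]$, which contains $0$. Consider the contour at distance $e^{-2\beta}/4$ from this interval. The identity
\[
(z-MJ)^{-1}=z^{-1}\big[I+M^{1/2}(z-B)^{-1}M^{1/2}J\big]
\]
bounds the resolvent by $\Lambda$ on and outside the contour. The function $\ell$ is holomorphic inside the contour and is bounded by $\Lambda$ on it. The Neumann series and Cauchy's formula now give $\|\ell(\tilde MJ)\tilde M-H\|\le\Lambda\theta^{0.97}\le\theta^{0.95}$. Take the real symmetric part of $\ell(\tilde MJ)\tilde M$ and threshold it at level $\theta^{0.95}$ to obtain $H_0$.
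\end{proof}

\subsection{Observables for the remaining error}

Fix $U,H_0$ as in Lemma~\ref{lem:pilot}, and put $E=H-H_0$. Then $\|E\|_{\rc}\le2\Delta\theta^{0.9}$. For a cutoff $T$ chosen below, let $\cP=\cP_{H_0,T}$. For real symmetric $X$, define
\begin{align*}
\cT[X]&=\re\cP\big[M'(H_0)[X]\big],\\
Q(X)&=\re\int_{-T}^TUF_\tau(H_0)XF_\tau(H_0)^\dagger U^\dagger\,\nu(\tau)\,d\tau,\\
O(X)&=\re\tr\big(X\,\cP[U+U^\dagger+U^\dagger JU-M(H_0)]\big)-2R^\tp Q(X)R .
\end{align*}
The learner can compute all three. For a pair $\alpha=\{a,b\}$, put $X_\alpha=(e_ae_b^\tp+e_be_a^\tp)/2$ and $O_\alpha=O(X_\alpha)$. The mean of $O_\alpha$ is the entry $Z_\alpha$ of the real symmetric matrix
\[
Z=\re\cP[U+U^\dagger-U^\dagger\Gamma U-M(H_0)] .
\]
For the analysis, let $Q^\circ(X)$ be defined as $Q(X)$ with $(M,H)$ in place of $(U,H_0)$. For real symmetric $Q$, let $v(Q)$ be the standard deviation of $2R^\tp QR$ in $\rho$. Let $v_{\rm het}(Q)$ be that of $2x^\tp Qx$ for a heterodyne outcome $x$. Both are seminorms.

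\begin{lem}\label{lem:obs}
Let $\zeta=1/(8\Delta^2\qh)$. There is $T\le\ln\Lambda$, depending only on $\Delta,\beta,h$, such that for all real symmetric $X$ and all pairs $\alpha$:
\begin{enumerate}
\item[(a)] $|\cT[X]-X|_{\max}\le\zeta\|X\|_{\rc}$;
\item[(b)] $|Z-\cT[E]|_{\max}\le\Lambda\theta^{1.8}$ and $|Z|_{\max}\le\Lambda\theta^{0.9}$;
\item[(c)] $v(Q^\circ(X))\le Cq\|X\|_2$ and $v_{\rm het}(Q^\circ(X))\le C\qh\|X\|_2$;
\item[(d)] both seminorms of $Q(X_\alpha)-Q^\circ(X_\alpha)$ are at most $\Lambda\theta^{0.9}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The norm of $F_\tau(H)$ grows at most linearly, while $\nu$ decays exponentially. Together with the bound on $M'(H)$ in Lemma~\ref{lem:smooth}, this lets us choose $T=\ln\Lambda$ with
\[
\big\|(\cP_{H,T}-\cP_{H,\infty})M'(H)[X]\big\|\le\frac\zeta2\|X\|_{\rc},\qquad \int_{|\tau|>T}\nu(\tau)\,d\tau\le\frac1{\qh}.
\]
By Lemma~\ref{lem:smooth}, replacing $H$ by $H_0$ changes $\cP_{H,T}M'(H)[X]$ by at most $\Lambda\theta^{0.9}\|X\|_{\rc}\le\frac\zeta2\|X\|_{\rc}$. Now apply Lemma~\ref{lem:inverse}.

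(b) We have
\[
U+U^\dagger-U^\dagger\Gamma U=M-(U-M)^\dagger\Gamma(U-M).
\]
By Lemma~\ref{lem:pilot} and \eqref{eq:order}, the last term has entries at most $\Lambda\theta^{1.8}$. By Taylor's formula, so does $M-M(H_0)-M'(H_0)[E]$. Lemma~\ref{lem:smooth} gives $|\cP[B]|_{\max}\le\Lambda|B|_{\max}$ for every $B$. This proves the first bound, and the second follows from (a).

(c) Write $\tilde Q=H^{-1/2}QH^{-1/2}$, and label an eigenbasis of $A$ by its eigenvalues $x,y$. Wick's theorem and \eqref{eq:closed} give
\begin{equation}\label{eq:var}
v(Q)^2=2\tr[Q(2V+J)Q(2V-J)]=2\sum_{x,y}|\tilde Q_{xy}|^2\frac{x}{\sinh x}\,\frac{y}{\sinh y}\,e^{y-x}.
\end{equation}
Also $v_{\rm het}(Q)^2=8\tr[Q\Sigma Q\Sigma]$. Hence, by \eqref{eq:order},
\begin{equation}\label{eq:crude}
v(Q),\ v_{\rm het}(Q)\le\sqrt8\,(1+h)\|\tilde Q\|_2 .
\end{equation}
Next,
\begin{equation}\label{eq:MF}
H^{-1/2}MF_\tau(H)=\frac{\sinh A}{A}\,e^{-i\tau A}H^{1/2}.
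\end{equation}
This matrix is real, because $A$ is imaginary, and has norm at most $q$. Thus $\|\tilde Q^\circ(X)\|_2\le q^2\|X\|_2$, which proves the heterodyne bound.

Let $Q^\infty(X)$ be $Q^\circ(X)$ with $T=\infty$. By \eqref{eq:crude}, \eqref{eq:MF} and the choice of $T$, we have $v(Q^\infty(X)-Q^\circ(X))\le\sqrt8\|X\|_2$. With $X'=H^{1/2}XH^{1/2}$, the Fourier transform of $\nu$ gives
\[
\tilde Q^\infty(X)_{xy}=\frac{\sinh x}{x}\,\frac{\sinh y}{y}\,\frac{x-y}{\sinh(x-y)}\,X'_{xy}.
\]
Substituting in \eqref{eq:var},
\[
v(Q^\infty(X))^2=2\sum_{x,y}|X'_{xy}|^2\,\frac{\sinh x}{x}\,\frac{\sinh y}{y}\,\frac{(y-x)^2e^{y-x}}{\sinh^2(y-x)}\le Cq^2\|X\|_2^2 ,
\]
since $\omega^2e^\omega/\sinh^2\omega$ is bounded on $\mathbb R$.

(d) For $|\tau|\le T$, the vector $H^{-1/2}(UF_\tau(H_0)-MF_\tau(H))e_a$ equals
\[
H^{-1/2}(U-M)F_\tau(H_0)e_a+g(A)H^{1/2}\big(F_\tau(H_0)-F_\tau(H)\big)e_a .
\]
Both terms have norm at most $\Lambda\theta^{0.9}$. For the first, combine the column bound of Lemma~\ref{lem:pilot} with $\|F_\tau(H_0)\|_{\rc}\le\Lambda$. For the second, use Lemma~\ref{lem:smooth}. The integrands defining $\tilde Q(X_\alpha)$ and $\tilde Q^\circ(X_\alpha)$ are symmetrized outer products of the vectors just compared. The claim follows from \eqref{eq:MF} and \eqref{eq:crude}.
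\end{proof}

\subsection{Measuring the observables jointly}

In this subsection and the next, $G$ is known. Let $k=\lceil\theta^{-3/2}\rceil$ and $\eta=1/(q\sqrt k)$. Fix a smooth, real, even function $\phi$ supported in $[-1,1]$, with $\int\phi^2=1$. For each $\alpha\in\mathsf P$, prepare a pointer mode with wave function $\phi(p_\alpha)$. On a block of $k$ copies, apply the unitary
\[
\exp\Big(-i\eta\sum_{\alpha\in\mathsf P}p_\alpha\sum_{j=1}^kO_\alpha^{(j)}\Big).
\]
Then measure the commuting pointer quadratures $i\partial_\alpha=i\,\partial/\partial p_\alpha$. Call the outcomes $Y_\alpha$.

\begin{lem}\label{lem:joint}
The outcomes satisfy
\[
\big|\EE Y_\alpha-\sqrt k\,Z_\alpha/q\big|\le\Lambda/\sqrt k,\qquad \EE Y_\alpha^4\le\Lambda,\qquad \Cov(Y)\le CI+\Xi ,
\]
where $\Xi\ge0$ and $\Xi_{\alpha\alpha}\le\Delta^{-2}$ for all $\alpha$.
\end{lem}
\begin{proof}
\emph{Step 1: the evolution of the observables.} Let $W=(\re U,\operatorname{Im}U)$ and $\mathsf R=W^\tp R$. This is a vector of $4m$ linear forms in the quadratures. Their second moments are at most $\Lambda$, by \eqref{eq:order} and Lemma~\ref{lem:pilot}. Say that a form $\mathsf R^\tp B\mathsf R$ has \emph{size} at most $s$ if $\sum_{a,b}|B_{ab}|\le s$. By Wick's theorem its $j$th moment is then at most $(\Lambda s)^j$ in modulus, for $j\le4$.

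Up to an additive constant, $O_\alpha=\mathsf R^\tp B_\alpha\mathsf R$ with $B_\alpha$ real symmetric. Each of the four blocks of $B_\alpha$ is bounded entrywise by $2\int_{-T}^T|F_\tau(H_0)|X_\alpha|F_\tau(H_0)|^\tp\nu(\tau)d\tau$. The entries of $X_\alpha$ sum to one, and $\|\sum_{\alpha\in\mathsf P}X_\alpha\|_{\rc}\le2\Delta$. Hence $\mathsf R^\tp B_\alpha\mathsf R$ has size at most $\Lambda$, and $\|\sum_\alpha|B_\alpha|\|_{\rc}\le\Lambda$. The commutation relations and $\|U\|_{\rc}\le\Lambda$ give
\begin{equation}\label{eq:D}
i[O_\alpha,\mathsf R]=D_\alpha\mathsf R,\qquad D_\alpha=-2iW^\tp JWB_\alpha,\qquad \Big\|\sum_\alpha|D_\alpha|\Big\|_{\rc}\le\Lambda .
\end{equation}
In particular, $i[O_{\alpha'},O_\alpha]=\mathsf R^\tp(D_{\alpha'}^\tp B_\alpha+B_\alpha D_{\alpha'})\mathsf R$. For fixed $\alpha$, the sizes of these commutators sum to at most $\Lambda$.

By Duhamel's formula, the measured quadrature in the Heisenberg picture is
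\[
\hat Y_\alpha=i\partial_\alpha+S_\alpha(p),\qquad S_\alpha(p)=\eta\sum_{j=1}^kO_\alpha(p)^{(j)} .
\]
Here $O_\alpha(p)$ is $O_\alpha$ with $B_\alpha$ replaced by $\int_0^1e^{u\eta D(p)^\tp}B_\alpha e^{u\eta D(p)}du$, and $D(p)=\sum_{\alpha'} p_{\alpha'}D_{\alpha'}$. These operators act on $\Psi=\prod_\alpha\phi(p_\alpha)\otimes\psi^{\otimes k}$, where $\psi$ is a Gaussian purification of $\rho$. The differentiations are valid because $\psi$ is a Schwartz function, and unitaries generated by quadratic operators act smoothly on Schwartz space.

On the support of $\Psi$ all $|p_\alpha|\le1$, so $\|D(p)\|_{\rc}\le\Lambda$ by \eqref{eq:D}. Expanding the exponentials gives
\begin{equation}\label{eq:expand}
O_\alpha(p)=O_\alpha+\frac\eta2\sum_{\alpha'}p_{\alpha'}\,i[O_{\alpha'},O_\alpha]+O''_\alpha(p).
\end{equation}
The second term has size at most $\Lambda\eta$, and $O''_\alpha(p)$ has size at most $\Lambda\eta^2$. Likewise $\partial_\alpha O_\alpha(p)$ has size at most $\Lambda\eta$.

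\emph{Step 2: fourth moments.} For fixed $p$, the operator $S_\alpha(p)$ is a sum of $k$ independent identically distributed terms. By Lemma~\ref{lem:obs}(b) and \eqref{eq:expand}, its mean is at most $\eta k\Lambda(\theta^{0.9}+\eta)\le\Lambda$ in modulus. Its fourth central moment is at most $\Lambda k^2\eta^4\le\Lambda$. Also $\|(\partial_\alpha S_\alpha)\Psi\|\le\Lambda k\eta^2\le\Lambda$. So every term of
\[
\hat Y_\alpha^2\Psi=-\partial_\alpha^2\Psi+2iS_\alpha\partial_\alpha\Psi+i(\partial_\alpha S_\alpha)\Psi+S_\alpha^2\Psi
\]
has norm at most $\Lambda$. Thus $\EE Y_\alpha^4=\|\hat Y_\alpha^2\Psi\|^2\le\Lambda$.

\emph{Step 3: means.} Put $K_{\alpha\alpha'}=\tr(\rho\,i[O_{\alpha'},O_\alpha])/(2q^2)$. By \eqref{eq:expand},
\begin{equation}\label{eq:vector}
\Big(\hat Y_\alpha-\frac{\sqrt k}{q}Z_\alpha\Big)\Psi=i\partial_\alpha\Psi+\eta\sum_{j=1}^k(O_\alpha-Z_\alpha)^{(j)}\Psi+\sum_{\alpha'}K_{\alpha\alpha'}p_{\alpha'}\Psi+r_\alpha .
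\end{equation}
The remainder $r_\alpha$ has two parts. The centered part of the second term of \eqref{eq:expand} contributes norm at most $\eta\sqrt k\cdot\Lambda\eta$. The term $O''_\alpha$ contributes at most $\eta k\cdot\Lambda\eta^2$. Hence $\|r_\alpha\|\le\Lambda/\sqrt k$. The other three vectors on the right are orthogonal to $\Psi$, which proves the bound on the mean.

\emph{Step 4: covariances.} Let $O_\alpha^\circ=-2R^\tp Q^\circ(X_\alpha)R$, and define $K^\circ$ from these observables as $K$ was defined from the $O_\alpha$. Let $y_\alpha$ be the sum of the first three vectors in \eqref{eq:vector}, with $O_\alpha-Z_\alpha$ replaced by $O_\alpha^\circ-\tr(\rho O_\alpha^\circ)$ and $K$ by $K^\circ$.

For real $\lambda$ we have $\|\sum\lambda_\alpha X_\alpha\|_2\le\|\lambda\|_2$. By Lemma~\ref{lem:obs}(c), $\sum\lambda_\alpha O_\alpha^\circ$ has standard deviation at most $Cq\|\lambda\|_2$. The uncertainty relation $|\tr(\rho[O,O'])|\le2\sqrt{\Var O\,\Var O'}$ then gives $\|K^\circ\|\le C$. Since $\phi$ is real and even, each of the families $(\partial_\alpha\Psi)_\alpha$ and $(p_\alpha\Psi)_\alpha$ is orthogonal, with norms at most $C$. Therefore
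\[
\Big\|\sum_\alpha\lambda_\alpha y_\alpha\Big\|\le C\|\lambda\|_2 .
\]

By Lemma~\ref{lem:obs}(d), the replacement changes the second vector in \eqref{eq:vector} by at most $\Lambda\theta^{0.9}$. By the uncertainty relation, it also gives $|K-K^\circ|_{\max}\le\Lambda\theta^{0.9}$. The absolute row sums of $K$ are at most $\Lambda$ by Step 1. The same argument applies to $K^\circ$, with $(M,H)$ in place of $(U,H_0)$. So each row of $K-K^\circ$ has Euclidean norm at most $\Lambda\theta^{0.45}$. We conclude that the vector \eqref{eq:vector} equals $y_\alpha+z_\alpha$, with $\|z_\alpha\|\le\Lambda\theta^{0.45}\le1/(2\Delta)$. As the $\hat Y_\alpha$ commute,
\[
\Var\Big(\sum_\alpha\lambda_\alpha Y_\alpha\Big)\le\Big\|\sum_\alpha\lambda_\alpha(y_\alpha+z_\alpha)\Big\|^2\le C\|\lambda\|_2^2+2\Big\|\sum_\alpha\lambda_\alpha z_\alpha\Big\|^2 .
\]
Take $\Xi_{\alpha\alpha'}=2\re\langle z_\alpha,z_{\alpha'}\rangle$.
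\end{proof}

\subsection{Gaussian Hamiltonian learning}

We identify vectors indexed by $\mathsf P$ with symmetric matrices supported on $\mathsf P$. Let $\Pi$ set to zero all entries of a matrix outside $\mathsf P$. The next lemma is proved in Appendix~\ref{app:mean}.

\begin{lem}\label{lem:mean}
Let $b,\sigma\ge1$. Suppose that the real random vector $(Y_\alpha)_{\alpha\in\mathsf P}$ satisfies $\EE Y_\alpha^4\le b^4$ and $\Cov(Y)\le\sigma^2I+\Xi$, with $\Xi\ge0$ and $\Xi_{\alpha\alpha}\le\Delta^{-2}$. Take $n\ge(2\Delta b)^{16}L$ independent samples, clip every entry at $\pm(n/L)^{1/4}$, and let $\bar Y$ be the average. With probability at least $1-\delta/2$,
\[
\|\bar Y-\EE Y\|\le C\sigma\sqrt{(\Delta+L)/n}.
\]
\end{lem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Run Lemma~\ref{lem:pilot}, condition on its conclusion, and take $N$ fresh copies.

In the collective protocol, apply Lemma~\ref{lem:joint} to $n=\lfloor N/k\rfloor\ge L\theta^{-1/2}/4$ blocks. This number is large enough for Lemma~\ref{lem:mean}. The matrix $\hat Z=q\bar Y/\sqrt k$ then satisfies
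\[
\|\hat Z-\Pi Z\|\le Cq\sqrt{\frac{\Delta+L}{nk}}+\frac\Lambda k\le Cq\sqrt{\frac{\Delta+L}{N}} .
\]

In the heterodyne protocol, replace $R^\tp Q(X_\alpha)R$ in $O_\alpha$ by its unbiased estimate $x^\tp Q(X_\alpha)x-\frac h2\tr Q(X_\alpha)$, and call the result $Y_\alpha$. Then $\EE Y=\Pi Z$. By Lemma~\ref{lem:obs}(c,d), the covariance hypothesis of Lemma~\ref{lem:mean} holds with $\sigma=C\qh$. A quadratic polynomial in Gaussian variables satisfies $\EE Y_\alpha^4\le C(\EE Y_\alpha^2)^2$, and here this is at most $\Lambda$. So $\hat Z=\bar Y$ obeys the same bound with $\qh$ in place of $q$.

If $X=\Pi X$, Lemma~\ref{lem:obs}(a) gives $\|\Pi\cT[X]-X\|\le4\Delta^2\zeta\|X\|\le\|X\|/2$. Thus $\Pi\cT$ is invertible on such matrices, and its inverse has norm at most $2$. Output
\[
\hat H=H_0+(\Pi\cT)^{-1}\hat Z .
\]
By Lemma~\ref{lem:obs}(b), $\|\hat H-H\|\le2\|\hat Z-\Pi Z\|+\Lambda\theta^{1.8}$, and the last term is at most $\theta$. The error is at most $\epsilon/h$ for $N=\lceil Cq^2h^2(\Delta+L)/\epsilon^2\rceil$, with $\qh$ in place of $q$ in the heterodyne case. These choices give $\theta\le\epsilon/h\le1/\Lambda_*$, as assumed. The total failure probability is at most $\delta$. In the collective case $\theta^{-2}\le Cq^2h^2\Delta/\epsilon^2$, which bounds the block size.
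\end{proof}

\subsection{Learning the graph}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:graph}]
We use the median-of-means estimator. From $N\ge Cu$ samples of variance $\sigma^2$, with $u\ge1$, it has error at most $C\sigma\sqrt{u/N}$ with probability $1-e^{-u}$.

\emph{Heterodyne measurements.} Lemmas~\ref{lem:pilot} and~\ref{lem:obs} do not require the graph. Estimate every $Z_\alpha$ from fresh heterodyne outcomes by median of means. Except with probability $\delta/4$, this gives $|\hat Z-\cT[E]|_{\max}\le r:=C\qh\theta$.

Put $E_0=0$, $r_0=\theta^{0.9}$ and $r_{j+1}=2r+r_j/2$. Let $E_{j+1}$ be $\hat Z-(\cT-\mathrm{id})[E_j]$, thresholded at level $r+r_j/4$. We claim that $\operatorname{supp}E_j\subseteq\operatorname{supp}E$ and $|E_j-E|_{\max}\le r_j$. This holds for $j=0$. If it holds for $j$, then by Lemma~\ref{lem:obs}(a) the matrix to be thresholded differs entrywise from $E$ by at most $r+2\Delta\zeta r_j\le r+r_j/4$. So it holds for $j+1$. After $O(\ln(1/\theta))$ steps we obtain $\hat E$ with $|\hat E-E|_{\max}\le5r$. For $N=\lceil C\qh^2h^2L/\kappa^2\rceil$, thresholding $H_0+\hat E$ at $\kappa/(2h)$ recovers the graph.

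\emph{One edge at the collective rate.} Fix $\alpha$, and measure $O_\alpha$ itself on $N$ further copies. Its standard deviation is at most $Cq$. So median of means gives $\check Z_\alpha$ with $|\check Z_\alpha-Z_\alpha|\le Cq\theta$, except with probability $\delta/16$. Then $\check Z_\alpha-((\cT-\mathrm{id})[\hat E])_\alpha$ estimates $E_\alpha$ with error at most
\[
Cq\theta+\Lambda\theta^{1.8}+10\Delta\zeta r\le C'q\theta .
\]
Do this for the four entries of a block, and replace $\delta$ by $\delta/m^2$. For each pair of modes we obtain a test on $N'=O(q^2h^2L/\kappa^2)$ copies that decides whether the pair is an edge, with error at most $\delta/m^2$ on the whole class.

\emph{Combining the tests.} Take a finitely supported prior on the class. Let $\omega_G$ be the sum of the states $\rho^{\otimes N'}$ with graph $G$, weighted by the prior, and let $\omega=\sum_G\omega_G$. The pretty good measurement is the POVM $(P_G)$ with $\omega^{1/2}P_G\omega^{1/2}=\omega_G$. Its marginal on one pair of modes is the pretty good measurement for the two hypotheses ``edge'' and ``no edge''.

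The success probability of a pretty good measurement is at least the square of that of any other measurement~\cite{BK}. This is the Cauchy--Schwarz inequality for the form $\tr[X\omega^{1/2}Y\omega^{1/2}]$, so it holds in infinite dimension. Each marginal therefore errs with probability at most $2\delta/m^2$. By a union bound, $(P_G)$ errs with probability at most $\delta$ on average over the prior.

The POVMs with graphs as outcomes form a convex weak-$*$ compact set. The average error is affine and continuous on this set, and affine in the prior. By the minimax theorem~\cite{Fan}, a single POVM has error at most $\delta$ for every state in the class.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We return to the original quadratures and take $t=0$. Put $b=2\beta/\sinh(2\beta)$ and $\gamma=(1-b)/(1+b)\in(0,1)$. Let $0<\varrho\le5/\Lambda_*$. For a real symmetric $m\times m$ matrix $X$ with $\|X\|\le1$, put $Y=\varrho(I+X)$. Listing positions before momenta, define
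\[
H_X=h(I-Y)\oplus\frac{\beta^2}{h}(I-\gamma Y).
\]
Diagonalizing $Y$ decouples the modes. An eigenvalue $y\in[0,2\varrho]$ gives the symplectic eigenvalue $d(y)=\beta\sqrt{(1-y)(1-\gamma y)}\in[\beta/2,\beta]$. Also $\|H_X\|\le h$ and $\|S\|^4\le\max\{h^2/\beta^2,2\}$. So the state $\rho_X$ lies in $\mathcal S(G,\beta,h)$ whenever the off-diagonal entries of $X$ are supported on $G$. Let $P_X$ be the law of its heterodyne outcome, and let $D$ denote relative entropy.

\begin{lem}\label{lem:KL}
We have $D(\rho_X\|\rho_0)\le2\varrho^2\|X\|_2^2/q^2$ and $D(P_X\|P_0)\le5\varrho^2\|X\|_2^2/\qh^2$.
\end{lem}
\begin{proof}
The covariance matrix is $V_X=\frac1{2h}f_1(Y)\oplus\frac h{2\beta^2}f_2(Y)$, where
\[
f_1(y)=\frac{d(y)\coth d(y)}{1-y}\ge1,\qquad f_2(y)=\frac{d(y)\coth d(y)}{1-\gamma y}\ge1 .
\]
At $y=0$, the logarithmic derivative of the numerator is $-(1-b)(1+\gamma)/2=-\gamma$. Therefore
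\[
f_2'(0)=0,\qquad 0\le f_1'(0)=(1-\gamma)\beta\coth\beta\le2b\beta\coth\beta=2/q^2 .
\]
The second derivatives are bounded by $\Lambda$ on $[0,1/2]$. Hence $|f_1'|\le3/q^2$ and $|f_2'|\le1/\qh$ on $[0,2\varrho]$. The sum of the two quantum relative entropies is
\[
\tr[(H_0-H_X)(V_X-V_0)]=\frac\varrho2\tr\big[X\big(f_1(Y)-f_1(\varrho)+\gamma f_2(Y)-\gamma f_2(\varrho)\big)\big]\le\frac{2\varrho^2\|X\|_2^2}{q^2}.
\]

For centered normal laws with covariances $\Sigma,\Sigma'\ge aI$, the sum of the two relative entropies is $\frac12\tr[(\Sigma'^{-1}-\Sigma^{-1})(\Sigma-\Sigma')]\le\|\Sigma-\Sigma'\|_2^2/(2a^2)$. Up to fixed scalar factors, the two blocks of the heterodyne covariance are $f_1(Y)+hI\ge(1+h)I$ and $f_2(Y)+(\beta^2/h)I\ge I$. They contribute at most $\frac92$ and $\frac12$ times $\varrho^2\|X\|_2^2/\qh^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:main} and~\ref{th:graph}]
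Suppose that a protocol identifies $X$ with probability $1-\delta$ within a family consisting of $0$ and $n$ other matrices, all with $\|X\|\le1$ and $\|X\|_2^2\le2$. Under $\rho_0$, some nonzero $X$ is output with probability at most $\delta/n$. Under $\rho_X$, it is output with probability at least $3/4$. Data processing gives
\[
N\,D(\rho_X\|\rho_0)\ge\tfrac34\ln(n/\delta)-\ln2\ge\tfrac14\ln(n/\delta).
\]
For a heterodyne protocol the same holds with $D(P_X\|P_0)$. By Lemma~\ref{lem:KL}, $N\ge cq^2\varrho^{-2}\ln(n/\delta)$, with $\qh$ in place of $q$ in the heterodyne case.

For Theorem~\ref{th:main}, let $v$ be a vertex of degree $\Delta-1$. In the unit ball of the coordinates of its neighbors, choose a maximal $\frac12$-separated set containing $0$. By volume it has at least $2^{\Delta-1}$ points $z$. Take the matrices $e_vz^\tp+ze_v^\tp$, together with $e_ie_i^\tp$ for $i\in[m]$. They are $\frac12$-separated in operator norm. For $\varrho=5\epsilon/h$ the Hamiltonians are more than $2\epsilon$ apart, so a learner identifies $X$. Here $n\ge\max\{m,2^{\Delta-1}\}$, and thus $\ln(n/\delta)\ge c(\Delta+L)$.

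For Theorem~\ref{th:graph}, take $0$ and the $\binom m2$ matrices $e_ie_j^\tp+e_je_i^\tp$ with $i<j$, and $\varrho=\kappa/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Keep the modes outside the clique in a fixed product state. For a real symmetric $w\times w$ matrix $X$ with $\|X\|\le1$, let $K=\beta(I-\varrho(I+X))$ and $H=\frac h\beta K\oplus\frac\beta hK$. Here $\varrho=\epsilon/(c_0h)$, with a small universal $c_0$ fixed below. By the choice of $C_*$, the spectrum of $K$ lies in $[\beta-\frac12,\beta]$. After a fixed squeezing unitary, the state is $\rho\propto e^{-2a^\dagger Ka}$, where $a$ is the vector of annihilation operators. A learner estimates $X$ to operator norm error $c_0$ with probability at least $3/4$.

\emph{One copy.} By Duhamel's formula, the derivative of $\rho$ with respect to $K$ in direction $B$ is
\[
-2\rho^{1/2}\big(a^\dagger\tilde Ba-\tr(\rho\,a^\dagger\tilde Ba)\big)\rho^{1/2},\qquad \tilde B=\frac12\int_{-1}^1e^{uK}Be^{-uK}du ,
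\]
and $\|\tilde B\|_2\le2\|B\|_2$. For a POVM $P(dx)$, write $\rho^{1/2}P(dx)\rho^{1/2}=\sigma_x\,p(dx)$, where $p$ is the outcome law and the $\sigma_x$ are states with average $\rho$. The likelihood can be taken smooth in $K$ for each $x$. To see this, take densities with respect to a fixed, strictly hotter thermal state $\rho_*$, for which $\rho_*^{-1/2}\rho\rho_*^{-1/2}$ is smooth in operator norm.

Let $(\mathsf N_x)_{ij}=\tr(\sigma_xa_i^\dagger a_j)$, a positive semidefinite matrix. The score in direction $B$ is $-2\tr[\tilde B(\mathsf N_x-\EE\mathsf N_x)]$. Summing over an orthonormal basis of directions, the trace of the Fisher information for $K$ is at most
\[
16\,\EE\|\mathsf N_x\|_2^2\le16\,\EE(\tr\mathsf N_x)^2\le16\tr\big(\rho(a^\dagger a)^2\big)\le Cwe^{-2\beta}(1+we^{-2\beta}).
\]
The last step uses that the normal modes have independent geometric occupations with means at most $Ce^{-2\beta}$. By the chain rule for Fisher information, the trace $\mathcal I$ of the Fisher information for $X$ of an adaptive transcript satisfies
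\[
\mathcal I\le CN\beta^2\varrho^2we^{-2\beta}(1+we^{-2\beta}).
\]

\emph{The prior.} Give $X$ the density proportional to $e^{-C_1w\|X\|_2^2/2}$ on the convex set $\|X\|\le1$. Choose the universal constant $C_1$ so that this set has mass at least $1/2$ under the unrestricted Gaussian. By the Bakry--\'Emery criterion, the prior satisfies $\operatorname{Ent}(f)\le(2C_1w)^{-1}\EE[\|\nabla f\|_2^2/f]$. Apply this to the likelihood of each transcript and integrate, as in~\cite{ALPC}. The mutual information between $X$ and the transcript is then at most $\sup_X\mathcal I/(2C_1w)$.

An operator norm ball of radius $c_0$ lies in a Frobenius ball of radius $c_0\sqrt w$. Bounding the Gaussian density by its maximum, its prior mass is at most $2(c_0\sqrt{2eC_1})^{w(w+1)/2}\le e^{-4w^2}$, for $c_0$ small enough. By Fano's inequality, the mutual information is at least $3w^2-\ln2\ge2w^2$. Thus $\sup_X\mathcal I\ge cw^3$. Together with the upper bound on $\mathcal I$, this gives
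\[
N\ge c\,\frac{e^{2\beta}}{\beta^2\varrho^2}\,w\min\{w,e^{2\beta}\},
\]
and $e^{2\beta}/\beta^2\ge q^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. \emph{Nature Physics} 17, 2021.
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT 2019.
\bibitem{AK} E. Arthurs, J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. \emph{Bell Syst. Tech. J.} 44, 1965.
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. STOC 2024.
\bibitem{BaH} A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
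\bibitem{BRFG} T. J. Barnea, M.-O. Renou, F. Fr\"owis, N. Gisin. Macroscopic quantum measurements of noncommuting observables. arXiv:1605.05956.
\bibitem{BK} H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.
\bibitem{Ber} T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.
\bibitem{BrH} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.
\bibitem{CAN} C.-F. Chen, A. Anshu, Q. T. Nguyen. Learning quantum Gibbs states locally and efficiently. 2025.
\bibitem{CFG} S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, F. Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.
\bibitem{CMMP} S. Chen, A. A. Mele, F. A. Mele, J. Preskill. When are bosonic Gaussian states classical to learn? arXiv:2609.26705.
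\bibitem{CMF} S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen, J. Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{FRS} M. Fanizza, C. Rouz\'e, D. Stilck Fran\c{c}a. Efficient Hamiltonian, structure and trace distance learning of Gaussian states. arXiv:2411.03163.
\bibitem{GM} R. D. Gill, S. Massar. State estimation for large ensembles. \emph{Phys. Rev. A} 61, 2000.
\bibitem{HKT} J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. FOCS 2022.
\bibitem{Hol} A. S. Holevo. \emph{Quantum Systems, Channels, Information}. De Gruyter, 2012.
\bibitem{HW} Z. Huang, M. M. Wilde. Information geometry of bosonic Gaussian thermal states. arXiv:2411.18268.
\bibitem{JvdG} J. Jankov\'a, S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. \emph{TEST} 26, 2017.
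\bibitem{MVL} S. Misra, M. Vuffray, A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT 2020.
\bibitem{Rub} R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.
\bibitem{Sin} P. Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
\bibitem{SBT} D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352, 2017.
\bibitem{Wai} M. J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\end{thebibliography}

\appendix
\section{Averaging sparse random matrices}\label{app:mean}

We use two known results on $d\times d$ symmetric random matrices, $d\ge2$.

First, suppose that the entries of $\mathsf G$ on and above the diagonal are independent centered Gaussians with variances $b_{ij}^2$. Then~\cite[Theorem 1.1]{BaH}
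\begin{equation}\label{eq:BaH}
\EE\|\mathsf G\|\le C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_{i,j}|b_{ij}|\sqrt{\ln d}.
\end{equation}

Second, let $X$ be a sum of independent centered symmetric matrices, each of norm at most $r$ almost surely. Let $\mathsf G$ be the centered Gaussian matrix whose entries have the same covariance as those of $X$. Put $s^2=\|\EE X^2\|$ and $s_*^2=\sup\EE|x^\dagger Xy|^2$, where the supremum is over unit vectors. Edge universality~\cite[Section 2.2.1]{BrH} states that for every $u\ge0$, with probability at least $1-de^{-u}$,
\begin{equation}\label{eq:BrH}
\|X\|\le\EE\|\mathsf G\|+C\big(s_*u^{1/2}+r^{1/3}s^{2/3}u^{2/3}+ru\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\vartheta=\sqrt{L/n}\le(2\Delta b)^{-8}$. Write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped at $\pm\vartheta^{-1/2}$. The fourth moment bound gives
\[
\EE|Y''_\alpha|\le b^4\vartheta^{3/2},\qquad \EE(Y''_\alpha)^2\le b^4\vartheta\le\Delta^{-2}.
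\]
So the bias satisfies $\|\EE Y''\|\le2\Delta b^4\vartheta^{3/2}\le\vartheta$. Moreover, $\Cov(Y')\le2\sigma^2I+\Xi'$, where $\Xi'=2\Xi+2\Cov(Y'')\ge0$ has diagonal entries at most $4\Delta^{-2}$.

Apply \eqref{eq:BrH} to $X=\bar Y-\EE Y'$, with $d=2m$ and $u=\ln(4m/\delta)\le2L$. Let $\mathsf G_1,\mathsf G_2$ be independent centered Gaussian vectors on $\mathsf P$ with covariances $2\sigma^2I$ and $\Xi'$. Their sum is distributed as $\sqrt n\,\mathsf G$ plus an independent centered Gaussian vector. By Jensen's inequality, \eqref{eq:BaH} and the usual bound on Gaussian maxima,
\[
\sqrt n\,\EE\|\mathsf G\|\le\EE\|\mathsf G_1\|+2\Delta\,\EE|\mathsf G_2|_{\max}\le C\sigma\sqrt{\Delta+L}.
\]

For unit vectors $x,y$ we have $x^\dagger Xy=\sum_{\alpha\in\mathsf P}\lambda_\alpha X_\alpha$, where $X_\alpha$ now denotes an entry of $X$, $\|\lambda\|_2\le\sqrt2$ and $\sum_\alpha|\lambda_\alpha|\le2\Delta$. Hence $s_*^2\le(4\sigma^2+16)/n$. Each entry of $X$ has variance at most $6\sigma^2/n$, so bounding the row sums of $\EE X^2$ gives $s^2\le24\Delta^2\sigma^2/n$. Finally, we may take $r=4\Delta\vartheta^{-1/2}/n$. The three error terms in \eqref{eq:BrH} are then at most
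\[
C\sigma\vartheta,\qquad C\sigma\Delta\vartheta^{7/6},\qquad C\Delta\vartheta^{3/2}.
\]
Each is at most $C\sigma\vartheta$, since $\vartheta\le\Delta^{-8}$. Adding the bias completes the proof.
\end{proof}

\end{document}
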